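\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{formal}{Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Labels Never Seen: A Martingale-Free Proof\\ of the G-Zero Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G-Zero trains a language model by DPO on its own pseudo-labeled response pairs. Huang et al.\ prove a best-iterate guarantee for an idealized version of it, using a self-normalized inequality for vector-valued martingales. We give a simpler proof. The algorithm never sees the clean preference labels, so we can condition on its entire run. The labels are then independent, the estimation error is a fixed vector, and the DPO score is exactly the mean of the noise vector that the theorem assumes to be small. One application of the scalar Hoeffding inequality replaces the martingale, the Gaussian mixture, the clean/corrupted decomposition and the union bound over rounds. We recover the original bound with a smaller confidence radius. We also show that a horizon condition, which the original proof uses but its statement omits, cannot be dropped.
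\end{abstract}

\section{Introduction}

Self-play lets a language model produce its own training data. G-Zero, due to Huang et al.~\cite{gzero}, applies it to tasks that have no verifier. A Proposer writes a question and a hint. A Generator answers with and without the hint, and Direct Preference Optimization (DPO)~\cite{dpo} moves it toward the hinted answer. The main theorem of~\cite{gzero} concerns a $d$-dimensional linear reward model. If the Proposer explores enough, then $\widetilde O(d^2/\varepsilon^2)$ retained pairs yield an iterate with suboptimality $\widetilde O(\varepsilon+\sqrt{\eta_\delta})$. Here $\eta_\delta$ measures the disagreement between the pseudo-labels and clean Bradley--Terry labels.

However, the existing proof treats G-Zero like a bandit algorithm that reacts to those clean labels. It splits the DPO score into a clean part and a corrupted part. It then controls the clean part in every direction and at every round, by integrating a family of exponential supermartingales against a Gaussian. We ask: \emph{does an algorithm that never observes the clean labels need any of this?}

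It does not. Although the run is adaptive, none of it depends on the clean labels, so they can be drawn after training has ended. By then both the round of interest and the direction of its estimation error are known. All that remains random is one real-valued sum of independent terms.

This paper contributes the following:
\begin{itemize}
\item \textbf{A Simpler Proof}: We prove the G-Zero guarantee from one identity and one use of Hoeffding's inequality, together with three short deterministic steps. No lemma of~\cite{gzero} is assumed.
\item \textbf{A Sharper Statement}: The confidence radius is at most half the original one, and its sampling term depends on neither the dimension nor the number of rounds.
\item \textbf{A Missing Hypothesis}: We make explicit, and relax, a horizon condition used in the original proof. A counterexample shows that the printed bound is false without such a condition.
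\end{itemize}

\section{Preliminaries: Objective and Concentration}
\label{sec:prelim}

\paragraph{Linear DPO.}
Write $\sigma(u)=1/(1+e^{-u})$ and $\|x\|_A^2=x^\top Ax$. Take policies $\pi_\theta(a\mid q)\propto\pi_{\rm ref}(a\mid q)\exp(\theta^\top\phi(q,a))$. The DPO loss for preferring $a^+$ to $a^-$ is then $-\log\sigma(\theta^\top w)$, where $w=\phi(q,a^+)-\phi(q,a^-)$. The \emph{score} is the gradient of this loss at the true parameter $\theta^\star$.

\paragraph{Hoeffding's inequality~\cite{hoeffding}.}
Let $X$ be a sum of independent real random variables, the $k$-th of which lies in an interval of length $c_k$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\begin{equation}
\E X\le X+\sqrt{\tfrac12\log(1/\zeta)\textstyle\sum_k c_k^2}.
\label{eq:hoeffding}
\end{equation}
This follows from Markov's inequality and Hoeffding's lemma, which states that $\E e^{U}\le e^{c^2/8}$ for a mean-zero $U$ lying in an interval of length $c$. The proof in~\cite{gzero} also starts from that lemma.

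\section{The Conditioning Argument}

\subsection{The Key Identity: Score as Expected Noise}

G-Zero labels every retained pair in favor of the hinted answer $a^+$. The clean label $Y^\star$ disagrees with probability $\sigma(-\theta^{\star\top}w)$. The same number is the weight of the pair in the score:
\begin{equation}
\nabla_\theta\bigl[-\log\sigma(\theta^\top w)\bigr]_{\theta=\theta^\star}
=-\sigma(-\theta^{\star\top}w)\,w
=\E\bigl[\one\{Y^\star\ne+1\}\,Y^\star w\bigm| w\bigr].
\label{eq:key}
\end{equation}
The noise assumption of~\cite{gzero} bounds the normalized sum of precisely the vectors inside this expectation. To bound the score, we therefore only need to pass from a sum to its mean.

\subsection{Theoretical Analysis}

\begin{theorem}[Informal]
\label{thm:main}
Run cumulative DPO for $\widetilde\Theta(d)$ rounds, with $m$ retained pairs per round, under the coverage and noise assumptions of~\cite{gzero}. With high probability, some iterate has suboptimality $\widetilde O(m^{-1/2}+\sqrt{\eta_\delta})$. In particular, $\widetilde O(d^2/\varepsilon^2)$ pairs suffice for suboptimality $\widetilde O(\varepsilon+\sqrt{\eta_\delta})$.
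\end{theorem}

The order of the steps matters. We first select the round whose batch is least novel, and only then apply concentration, at that round and along its estimation error. Both choices depend on the data, which would invalidate Hoeffding's inequality in ordinary preference learning. Here they are allowed because neither depends on a clean label. Appendix~\ref{app:proof} contains the formal statement and the complete proof.

\section{Analysis}

\paragraph{Comparison with the Original Proof.}
The proof in~\cite{gzero} has five lemmas. Two are probabilistic: a self-normalized concentration inequality, and a confidence bound valid at all rounds. We do not need the first. From the second we keep only strong convexity, since~\eqref{eq:key} replaces the decomposition of the score and only one round is considered. The other three lemmas give a determinant potential, a value comparison and a change of measure. We keep those ideas and prove each in a few lines.

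\paragraph{The Horizon Condition.}
Let $T$ be the number of rounds, $\lambda$ the ridge parameter and $D_T=d\log(1+T/(\lambda d))$. The bound in~\cite{gzero} is printed for all $T$, but the last step of its proof assumes $D_T\le T$. We prove that bound whenever $D_T\le4T$, and deduce it from one that holds for every $T$. Appendix~\ref{app:counter} shows that the unrestricted statement is false. The sample complexity claimed in~\cite{gzero} is unaffected.

\paragraph{The Role of Hidden Labels.}
We use two features of G-Zero as defined in~\cite{gzero}: the pseudo-label is always $+1$, and no component has access to a clean label. The original argument would also tolerate arbitrary pseudo-labels and a Proposer that sees past clean labels. So that no generality is lost, Appendix~\ref{app:feedback} proves the original bound for that variant too. Theorem~\ref{thm:main} does not rely on it.

\section{Related Work}

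\subsection{Theory of Iterative Preference Learning}
The model and the guarantee are due to Huang et al.~\cite{gzero}, whose proof is the only earlier one we know. Xiong et al.~\cite{xiong} analyze batch KL-regularized preference learning with observed labels, combining a value decomposition with the elliptical potential argument of linear bandits~\cite{dani,aps11}. The strong-convexity analysis of the Bradley--Terry estimator appears in Zhu et al.~\cite{zhu}. Our deterministic steps come from this line of work. The mixture inequality that we avoid is that of Abbasi-Yadkori et al.~\cite{aps11}.

\subsection{Label-Independent Designs}
Replacing vector concentration by scalar concentration, once the design is independent of the noise, is an idea of Auer~\cite{auer}, also used by Chu et al.~\cite{chu}. Zanette et al.~\cite{zanette} use reward-free data collection to similar effect. Logistic models pose a further obstacle, because the estimator depends nonlinearly on the labels. Jun et al.~\cite{jun} handle it with a burn-in condition, and Bae and Lee~\cite{bae} by splitting the sample. Our observation is that in G-Zero the estimator, as well as the design, is free of the clean labels, and that~\eqref{eq:key} ties its score directly to the noise assumption.

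\section{Conclusion}

The absence of a verifier makes G-Zero easier to analyze. Given the training run, its score is the mean of a sum of independent vectors, and only one projection of that sum matters. Hoeffding's inequality then gives the best-iterate guarantee.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We first restate the model and the six assumptions of~\cite[Appendix D]{gzero}.

\paragraph{The training run.}
In round $t=1,\dots,T$, the Proposer uses the earlier rounds to choose a distribution over questions $q$ and hints $h$. The Generator draws $a^-\sim\pi_t(\cdot\mid q)$ and $a^+\sim\pi_t(\cdot\mid q,h)$. A filter keeps or discards each tuple $(q,h,a^+,a^-)$, and $m$ tuples are kept. Their question distribution is $\rho_t$. Every retained tuple gets the pseudo-label $\widetilde Y=+1$. The \emph{transcript} $\cZ$ consists of everything that the Proposer, the Generator and the filter draw or compute in the $T$ rounds.

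\paragraph{Notation.}
Number the retained tuples $k=1,\dots,mT$ in order, so that $n_t=m(t-1)$ of them precede round $t$. For a feature map $\phi$ with values in $\mathbb R^d$ and $\lambda>0$, put
\[
w_k=\phi(q_k,a_k^+)-\phi(q_k,a_k^-),\qquad
\Sigma_t=\lambda I+\frac1m\sum_{k\le n_t}w_kw_k^\top,\qquad
\widehat\Psi_t^2=\tr\bigl(\Sigma_t^{-1}(\Sigma_{t+1}-\Sigma_t)\bigr).
\]

\begin{assumption}[Linear reward]
\label{as:linear}
The reward is $R^\star(q,a)=\theta^{\star\top}\phi(q,a)$, with $\theta^\star\in\Theta=\{\theta:\|\theta\|_2\le B\}$ and $\|\phi(q,a)\|_2\le1/2$. In particular $\|w_k\|_2\le1$.
\end{assumption}

\begin{assumption}[Clean labels]
\label{as:bt}
Tuple $k$ has a clean label $Y_k^\star\in\{\pm1\}$, drawn afresh and equal to $+1$ with probability $\sigma(\theta^{\star\top}w_k)$.
\end{assumption}

As in the proof in~\cite{gzero}, this is the law of the label given its tuple and the past. No step of the run reads a clean label. The joint law of the run and the labels is therefore the law of $\cZ$ times $\prod_k\sigma(Y_k^\star\theta^{\star\top}w_k)$. That is, \emph{given $\cZ$, the clean labels are independent and keep their Bradley--Terry laws}.

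\begin{assumption}[Policies]
Policies have the form $\pi_\theta(a\mid q)=\pi_{\rm ref}(a\mid q)\exp(\theta^\top\phi(q,a))/Z_\theta(q)$ with $\theta\in\Theta$. For a target question distribution $Q$, the policy $\pi^\star$ maximizes over this class the value
\[
J_Q(\pi)=\E_{q\sim Q}\bigl[\E_{a\sim\pi(\cdot\mid q)}R^\star(q,a)-\KL(\pi(\cdot\mid q)\,\|\,\pi_{\rm ref}(\cdot\mid q))\bigr].
\]
\end{assumption}

\begin{assumption}[Certified noise]
\label{as:noise}
Let $N_t=\frac1m\sum_{k\le n_t}\one\{\widetilde Y_k\ne Y_k^\star\}Y_k^\star w_k$. With probability at least $1-\zeta_\delta$, we have $\|N_t\|_{\Sigma_t^{-1}}\le\sqrt{\eta_\delta}$ for all $t\le T+1$.
\end{assumption}

\begin{assumption}[Coverage]
\label{as:cover}
Let $v_t(q)=\E_{a\sim\pi^\star(\cdot\mid q)}\phi(q,a)-\E_{a\sim\pi_t(\cdot\mid q)}\phi(q,a)$. For some $C_Q\ge1$ and $\alpha_{\rm S}\in(0,1]$, every round has $dQ/d\rho_t\le C_Q$ and $\widehat\Psi_t^2\ge\alpha_{\rm S}^2\,\E_{q\sim\rho_t}\|v_t(q)\|_{\Sigma_t^{-1}}^2$.
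\end{assumption}

\begin{assumption}[Cumulative DPO]
\label{as:dpo}
Let $\kappa=\min_{|u|\le B}\sigma(u)\sigma(-u)$. Then $\pi_t=\pi_{\widehat\theta_t}$, where $\widehat\theta_t$ minimizes over $\Theta$ the loss
\[
L_t(\theta)=-\frac1m\sum_{k\le n_t}\log\sigma(\widetilde Y_k\theta^\top w_k)+\frac{\kappa\lambda}{2}\|\theta\|_2^2.
\]
\end{assumption}

Fix $\zeta\in(0,1)$. Put $K=C_Q/\alpha_{\rm S}^2$, $D_T=d\log(1+T/(\lambda d))$ and $s=\sqrt{2(D_T+\log(T/\zeta))/m}$. The radius $r$ of~\cite{gzero} and our radius $r_0$ are
\[
r=\frac2\kappa\bigl(s+\sqrt{\eta_\delta}\bigr)+2\sqrt\lambda B,
\qquad
r_0=\frac1\kappa\Bigl(\sqrt{\tfrac{\log(1/\zeta)}{2m}}+\sqrt{\eta_\delta}\Bigr)+\sqrt\lambda B\ \le\ \frac r2.
\]

\begin{formal}
Suppose Assumptions~\ref{as:linear}--\ref{as:dpo} hold, and let $t_0$ be the first minimizer of $\widehat\Psi_t$ over $t\le T$. With probability at least $1-\zeta-\zeta_\delta$,
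\begin{equation}
J_Q(\pi^\star)-J_Q(\pi_{t_0})\le r_0\sqrt{K\,(e^{D_T/T}-1)}.
\label{eq:main}
\end{equation}
On this event the following hold.
\begin{enumerate}
\item[(a)] If $D_T\le4T$, then
\[
J_Q(\pi^\star)-J_Q(\pi_{t_0})\le\frac{2r\sqrt{C_Q}}{\alpha_{\rm S}}\sqrt{\frac{d\log(1+T/(\lambda d))}{T}}.
\]
\item[(b)] If $\sqrt\lambda B\le\varepsilon$, $T\ge2Kd\log(1+2K/\lambda)$ and $m\ge\log(1/\zeta)/(2\kappa^2\varepsilon^2)$, then
\[
J_Q(\pi^\star)-J_Q(\pi_{t_0})\le\sqrt2\,\bigl(2\varepsilon+\kappa^{-1}\sqrt{\eta_\delta}\bigr).
\]
\end{enumerate}
\end{formal}

Part (a) is the bound of~\cite{gzero}. Part (b) covers their choices $T=\widetilde\Theta(Kd)$ and $m=\widetilde\Theta(d/(\kappa^2\varepsilon^2))$, and so gives their sample complexity $mT=\widetilde O(C_Qd^2/(\alpha_{\rm S}^2\kappa^2\varepsilon^2))$.

The proof has three steps. We bound $\widehat\Psi_{t_0}$, then the estimation error at $t_0$, and finally the suboptimality by their product. Only the second step involves probability.

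\begin{lemma}[The least novel batch]
\label{lem:round}
Every run satisfies $\widehat\Psi_{t_0}^2\le e^{D_T/T}-1$.
\end{lemma}

\begin{proof}
The matrix $A_t=\Sigma_t^{-1/2}(\Sigma_{t+1}-\Sigma_t)\Sigma_t^{-1/2}$ has nonnegative eigenvalues, so $1+\widehat\Psi_t^2=1+\tr A_t\le\det(I+A_t)=\det\Sigma_{t+1}/\det\Sigma_t$. Multiply over $t$ and apply AM--GM to the eigenvalues of $\Sigma_{T+1}$, whose sum is at most $\lambda d+T$:
\begin{equation}
(1+\widehat\Psi_{t_0}^2)^T\le\det(\Sigma_{T+1}/\lambda)\le\bigl(1+T/(\lambda d)\bigr)^d=e^{D_T}.
\label{eq:det}
\end{equation}
Now take $T$-th roots.
\end{proof}

\begin{lemma}[Estimation error at that round]
\label{lem:error}
With probability at least $1-\zeta-\zeta_\delta$, the vector $\Delta=\theta^\star-\widehat\theta_{t_0}$ satisfies $\|\Delta\|_{\Sigma_{t_0}}\le r_0$.
\end{lemma}

\begin{proof}
Write $t=t_0$. Since $(-\log\sigma)''(u)=\sigma(u)\sigma(-u)$, we have $\nabla^2L_t\succeq\kappa\Sigma_t$ on $\Theta$. Optimality of $\widehat\theta_t$ over the convex set $\Theta$ gives $\Delta^\top\nabla L_t(\widehat\theta_t)\ge0$. Hence
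\begin{equation}
\kappa\|\Delta\|_{\Sigma_t}^2\le\Delta^\top\bigl(\nabla L_t(\theta^\star)-\nabla L_t(\widehat\theta_t)\bigr)\le\Delta^\top\nabla L_t(\theta^\star).
\label{eq:convex}
\end{equation}

Condition on $\cZ$, which fixes $t$, $\Delta$ and every $w_k$. Summing~\eqref{eq:key} over $k\le n_t$ gives
\[
\Delta^\top\nabla L_t(\theta^\star)=\E[\Delta^\top N_t\mid\cZ]+\kappa\lambda\,\Delta^\top\theta^\star.
\]
The scalar $\Delta^\top N_t$ is now a sum of independent terms with ranges of length $c_k=|\Delta^\top w_k|/m$, and $\sum_{k\le n_t}c_k^2\le\|\Delta\|_{\Sigma_t}^2/m$. By~\eqref{eq:hoeffding},
\[
\E[\Delta^\top N_t\mid\cZ]\le\Delta^\top N_t+\|\Delta\|_{\Sigma_t}\sqrt{\tfrac{\log(1/\zeta)}{2m}}
\]
with probability at least $1-\zeta$ given $\cZ$, and hence also unconditionally.

On the event of Assumption~\ref{as:noise}, Cauchy--Schwarz gives $\Delta^\top N_t\le\sqrt{\eta_\delta}\,\|\Delta\|_{\Sigma_t}$. Also $\lambda\Delta^\top\theta^\star\le\sqrt\lambda B\,\|\Delta\|_{\Sigma_t}$, because $\Sigma_t\succeq\lambda I$. On the intersection of the two events, \eqref{eq:convex} therefore gives $\|\Delta\|_{\Sigma_t}^2\le r_0\|\Delta\|_{\Sigma_t}$.
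\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Keep $t=t_0$, and take all divergences at a fixed question $q$. By the definition of $\pi_{\theta^\star}$, we have $J_Q(\pi)=\E_Q[\log Z_{\theta^\star}(q)-\KL(\pi\|\pi_{\theta^\star})]$. Thus $\pi^\star=\pi_{\theta^\star}$ for $Q$-almost every $q$, and $\log(\pi^\star/\pi_t)$ equals $\Delta^\top\phi(q,a)$ plus a function of $q$. It follows that
\[
J_Q(\pi^\star)-J_Q(\pi_t)=\E_Q\KL(\pi_t\|\pi^\star)\le\E_Q\bigl[\KL(\pi_t\|\pi^\star)+\KL(\pi^\star\|\pi_t)\bigr]=\E_Q[\Delta^\top v_t(q)].
\]
By Cauchy--Schwarz and Assumption~\ref{as:cover},
\[
\E_Q[\Delta^\top v_t(q)]\le\|\Delta\|_{\Sigma_t}\Bigl(C_Q\,\E_{\rho_t}\|v_t(q)\|_{\Sigma_t^{-1}}^2\Bigr)^{1/2}\le\sqrt K\,\|\Delta\|_{\Sigma_t}\widehat\Psi_t.
\]
Lemmas~\ref{lem:round} and~\ref{lem:error} now give~\eqref{eq:main}.

For (a), use $r_0\le r/2$ and $e^x-1\le16x$ on $[0,4]$, which holds by convexity since $e^4<65$.

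For (b), put $y=T/(Kd)$. Then
\[
D_T/d=\log(1+Ky/\lambda)\le\log(1+2K/\lambda)+\log(1+y/2)\le y,
\]
so $D_T/T\le1/K\le1$. Since $e^x-1\le2x$ on $[0,1]$, the right side of~\eqref{eq:main} is at most $\sqrt2\,r_0$. Finally, $r_0\le2\varepsilon+\kappa^{-1}\sqrt{\eta_\delta}$.
\end{proof}

\section{A Counterexample for Short Horizons}
\label{app:counter}

We show that the bound in (a) fails if $D_T/T$ is unrestricted. Take $d=T=B=\theta^\star=1$ and $\lambda=1/m$. There is one question, one hint, and two responses $a=\pm1/2$, with $\phi(q,a)=a$. The policy $\pi_1=\pi_{\rm ref}$ is uniform without the hint, and answers $+1/2$ with probability $\sigma(1)$ given the hint. The filter keeps the tuples with $a^+\ne a^-$. The $w_k$ are then independent and equal $\pm1$ with probabilities $\sigma(\pm1)$.

Coverage holds with $C_Q=\alpha_{\rm S}=1$, because $\widehat\Psi_1^2=1/\lambda$ and $|v_1|\le1$. Next, $N_1=0$, and $N_2$ is an average of $m$ independent variables in $[-1,1]$ with mean $-\sigma(1)\sigma(-1)+\sigma(-1)\sigma(1)=0$. As $\Sigma_2\ge1$, Chebyshev's inequality gives Assumption~\ref{as:noise} with $\eta_\delta=4/m$ and $\zeta_\delta=1/4$.

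With $\zeta=1/4$, the bound in (a) would say that the suboptimality is $O(\log m/\sqrt m)$ with probability at least $1/2$. But the only iterate has $J_Q(\pi^\star)-J_Q(\pi_1)=\log\cosh(1/2)>0$ for every $m$.

\section{A Variant with Label Feedback}
\label{app:feedback}

Now let the pseudo-labels $\widetilde Y_k\in\{\pm1\}$ be arbitrary, and let the run depend on past clean labels. Require only that $Y_k^\star$ has its Bradley--Terry law given $\mathcal F_{k-1}$, the $\sigma$-field generated by $w_1,\dots,w_k$ and $Y_1^\star,\dots,Y_{k-1}^\star$. We claim that Lemma~\ref{lem:error}, and hence~\eqref{eq:main}, holds with $r/2$ in place of $r_0$. Part (a) then follows unchanged, and part (b) follows once $s\le\kappa\varepsilon$, which is the batch size of~\cite{gzero}. We use a one-step recursion in the manner of~\cite{dani,aps12}, which needs no Gaussian mixture.

\begin{proof}
Put $\xi_k=\sigma(\theta^{\star\top}w_k)-\one\{Y_k^\star=+1\}$ and $x_k=w_k/\sqrt m$. Let $S_k=\sum_{j\le k}\xi_jx_j$ and $V_k=\lambda I+\sum_{j\le k}x_jx_j^\top$, so that $V_{n_t}=\Sigma_t$. Pair $k$ has score $(\sigma(\theta^{\star\top}w_k)-\one\{\widetilde Y_k=+1\})w_k$, so
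\[
\nabla L_t(\theta^\star)=S_{n_t}/\sqrt m+N_t+\kappa\lambda\theta^\star.
\]
Inequality~\eqref{eq:convex} holds for any pseudo-labels. It therefore suffices to show that, with probability at least $1-\zeta$, $\|S_{n_t}\|_{\Sigma_t^{-1}}^2\le ms^2$ for all $t\le T$.

Let $u_k=V_k^{-1}S_{k-1}$ and $b_k=u_k^\top x_k$. Both are $\mathcal F_{k-1}$-measurable. Expanding the square,
\[
\|S_k\|_{V_k^{-1}}^2=\bigl(2u_k^\top S_{k-1}-\|u_k\|_{V_{k-1}}^2\bigr)+\bigl(2\xi_kb_k-b_k^2\bigr)+\xi_k^2\|x_k\|_{V_k^{-1}}^2.
\]
The first term is at most $\|S_{k-1}\|_{V_{k-1}^{-1}}^2$. The last is at most $\|x_k\|_{V_k^{-1}}^2=1-\det V_{k-1}/\det V_k\le\log(\det V_k/\det V_{k-1})$. Summing and using~\eqref{eq:det},
\[
\|S_{n_t}\|_{\Sigma_t^{-1}}^2\le D_T+\sum_{k\le n_t}(2\xi_kb_k-b_k^2).
\]
Hoeffding's lemma gives $\E[\exp(2\xi_kb_k-b_k^2)\mid\mathcal F_{k-1}]\le1$, so the exponential of the last sum has mean at most $1$. By Markov's inequality, that sum exceeds $\log(T/\zeta)$ with probability at most $\zeta/T$. A union bound over $t\le T$ finishes the proof.
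\end{proof}

\section{Limitation}

The radius $r_0$ has no explicit dependence on $d$, but this does not make accuracy $\varepsilon$ attainable with a dimension-free batch size. The noise vector has its own sampling fluctuations. Conditional independence gives
\[
\E\bigl[\|N_t\|_{\Sigma_t^{-1}}^2\bigm|\cZ\bigr]\ge\frac\kappa m\,\tr(I-\lambda\Sigma_t^{-1}),
\]
and the right side is close to $\kappa d/m$ once all directions are well covered. So the dimension can still enter through $\eta_\delta$. Like the original theorem, our result concerns idealized cumulative DPO, and it does not show that the practical system satisfies the coverage or noise assumptions.

\end{document}
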